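# Reading Dependencies from a Minimal Undirected Independence Map with Prescribed Sample Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The independencies that can be read from the minimal undirected independence map of a strictly positive discrete distribution are known to be the same for all sample spaces. We ask whether this is also true of the dependencies, and we show that it is not. We give a sound graphical criterion that counts states, and we prove that its count cannot be improved. It follows that, for every $k\ge2$, some graph guarantees a dependence when the variables have $k$ states but not when they have $k+1$, even under weak transitivity. In graphs with $n$ nodes, dependencies can still be lost at $2^{\Omega(n)}$ states, and without weak transitivity none is lost beyond $2^n$. Dependencies between two single variables behave differently. From eight states on, those guaranteed under weak transitivity are exactly those identified by the unique-path criterion of Peña et al. (2009). Without weak transitivity, they stop changing at exactly four states.

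**Keywords:** graphical models, graphoids, weak transitivity, sample spaces, faithfulness

## 1. Introduction

The minimal undirected independence map $G$ of a probability distribution carries information about both its independencies and its dependencies. The former are read by vertex separation. For the latter, Bouckaert (1995) gives a criterion for graphoids, and Peña et al. (2009) give a stronger one, based on unique paths, for graphoids that satisfy weak transitivity. Peña et al. also prove that every undirected graph has a faithful strictly positive distribution with any prescribed sample spaces. Knowing the sample spaces is therefore of no help in reading independencies.

In this paper, we ask whether it helps in reading dependencies. Binary variables are known to be special (Becker et al., 2000), but the usual explanation is that they satisfy a form of weak transitivity. One may then expect the sample spaces to be irrelevant once weak transitivity is assumed, or at least once the variables have a few states. Say that $G$ *guarantees* a dependence in a family of distributions if the dependence holds in every member whose map is $G$. For strictly positive distributions with $k$ states per variable, we prove the following.

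- Every state matters. For every $k\ge 2$, a graph with $2k+2$ nodes guarantees a dependence for $k$ states but not for $k+1$, with or without weak transitivity.
- In graphs with $n$ nodes, the guaranteed dependencies can change as late as $k=2^{\Omega(n)}$, with or without weak transitivity. Without it, they do not change beyond $k=2^n$, where a simple criterion identifies them all.
- For dependencies between two single variables, only a bounded number of states matter. The unique-path criterion identifies all those guaranteed under weak transitivity if $k\ge8$, but not if $k\le3$. Without weak transitivity, the corresponding threshold is exactly four.

These results are relevant because the sample spaces, unlike faithfulness or weak transitivity, are usually known to the user of a graphical model. They also bear on a problem left open by Peña et al., namely whether their criterion identifies every dependence shared by the weakly transitive graphoids with a given map. We settle the version of that problem for $k$ states: the answer is negative for every $k$, and it is positive for pairs of variables when $k\ge8$.

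Section 2 fixes the notation, and Section 3 states the question formally and proves three lemmas. Section 4 presents the counting criterion. Section 5 treats large sample spaces, and Section 6 treats pairs of variables. Section 7 discusses related work and what remains open.

## 2. Preliminaries

We follow the notation of Peña et al. (2009). See Lauritzen (1996), Pearl (1988) and Studený (2005) for background. Graphs are undirected and, like distributions, are defined over a set $\mathbf U$ of $n$ random variables. Juxtaposition denotes union. The set of states of $\mathbf S\subseteq\mathbf U$ is $Val(\mathbf S)$, with $|Val(\emptyset)|=1$. A *positive* distribution is a strictly positive one in which each variable has finitely many states, and at least two.

A *statement* $(\mathbf X,\mathbf Y|\mathbf Z)$ consists of three disjoint sets, the first two non-empty. It is *pairwise* if the first two are single nodes. The nodes outside $\mathbf{XYZ}$ are *hidden*. We write $\mathbf X\perp\mathbf Y|\mathbf Z$ for conditional independence and $\mathbf X\not\perp\mathbf Y|\mathbf Z$ for its negation. In a positive distribution, $X\perp Y|\mathbf Z$ holds iff the table $p(x,y,\mathbf z)$ has rank one for every $\mathbf z$, that is, iff all its $2\times2$ minors vanish.

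A *graphoid* is an independence model that satisfies symmetry, decomposition, weak union, contraction and intersection. A *WT graphoid* also satisfies weak transitivity:
$$\mathbf X\perp\mathbf Y|\mathbf Z\ \wedge\ \mathbf X\perp\mathbf Y|\mathbf ZN\ \Rightarrow\ \mathbf X\perp N|\mathbf Z\ \vee\ N\perp\mathbf Y|\mathbf Z$$
for every node $N\notin\mathbf{XYZ}$. Positive distributions are graphoids, and regular Gaussian distributions are WT graphoids.

In the *minimal undirected independence (MUI) map* $G$ of a graphoid, $X$ and $Y$ are adjacent iff $X\not\perp Y|\mathbf U\setminus XY$. A statement is a *separation* if every path in $G$ between $\mathbf X$ and $\mathbf Y$ meets $\mathbf Z$. Every separation is an independence, and the graphoid is *faithful* to $G$ if it has no others.

We write $con(\mathbf X,\mathbf Y|\mathbf Z)$ when some $X\in\mathbf X$ and $Y\in\mathbf Y$ are joined by exactly one path whose interior nodes are all hidden. We write $bri(\mathbf X,\mathbf Y|\mathbf Z)$, for bridge, when $X$ and $Y$ can be chosen so that this path is a single edge. We use three known results.

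- **(R1)** For any $G$ and any prescribed sample spaces, some positive distribution is faithful to $G$, and hence is a WT graphoid (Peña et al., 2009, Theorem 3).
- **(R2)** In the MUI map of a WT graphoid, $con$ only identifies dependencies (Peña et al., 2009, Theorem 5). The base case of that proof does not use weak transitivity, and it shows that $bri$ only identifies dependencies in the MUI map of any graphoid.
- **(R3)** A positive distribution is a product of positive factors over the complete sets of its MUI map. Conversely, any such product over a graph satisfies the separations of that graph (Lauritzen, 1996).

An edge is *plain* if it lies in no triangle. If $X-Y$ is plain, the only factor involving both ends is a matrix $\theta(x,y)$, and it has rank at least two. Conversely, a product of positive factors over the nodes and edges of $G$ has MUI map $G$ if every edge factor has rank at least two.

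A *bit* is a variable with states $\pm1$. An *Ising model* is a distribution over bits proportional to $\exp(\sum\beta_{NN'}\sigma_N\sigma_{N'}+\sum h_N\sigma_N)$, with a *coupling* $\beta_{NN'}$ for each edge and a *field* $h_N$ for each node. Summing out the interior of a path leaves a $2\times2$ factor on its ends. Its log odds ratio is positive if all the couplings are, and it is $4\beta$ for a single edge. The log odds ratios of internally disjoint paths add up. Such paths *cancel* when the sum is zero, that is, when their joint factor has rank one.

## 3. Guaranteed Dependencies

**Definition 1** *Let $k\ge2$. Let $D_k(G)$ be the set of dependencies that hold in every positive distribution with MUI map $G$ and $k$ states per variable. Let $D_k^{WT}(G)$ be the set of those that hold in every such distribution that is a WT graphoid.*

Both families of distributions are non-empty by (R1), and $D_k(G)\subseteq D_k^{WT}(G)$.

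Splitting a state of a variable in two by an independent coin toss does not change the independence model, because it only rescales and duplicates rows, columns or tables. So a distribution with at most $k$ states per variable is enough to exclude a dependence from $D_k(G)$ or, if it is a WT graphoid, from $D_k^{WT}(G)$. In particular,
$$D_2(G)\supseteq D_3(G)\supseteq\cdots\qquad\text{and}\qquad D_2^{WT}(G)\supseteq D_3^{WT}(G)\supseteq\cdots.$$
Our question is where these sequences stop decreasing.

The first lemma, which is probably folklore, simplifies checking weak transitivity.

**Lemma 2** *A graphoid with MUI map $G$ is a WT graphoid if weak transitivity holds for every pairwise statement $(X,Y|\mathbf Z)$ that is not a separation.*

**Proof** If $(X,Y|\mathbf Z)$ is a separation, then $\mathbf Z$ separates $N$ from $X$ or from $Y$. So weak transitivity holds for all pairwise statements.

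Suppose it fails for $(\mathbf X,\mathbf Y|\mathbf Z)$ and $N$. By decomposition, we can shrink $\mathbf X$ and $\mathbf Y$ until $\mathbf X=X\mathbf A$ and $\mathbf Y=Y\mathbf B$ with $\mathbf A\perp N|\mathbf Z$ and $\mathbf B\perp N|\mathbf Z$, where $\mathbf A$ and $\mathbf B$ may be empty. Contraction gives $\mathbf B\perp\mathbf XN|\mathbf Z$. Hence $\mathbf B\perp N|\mathbf{ZA}$ and, by contraction again, $\mathbf{AB}\perp N|\mathbf Z$.

Weak union gives $X\perp Y|\mathbf{ZAB}$ and $X\perp Y|\mathbf{ZAB}N$. By the pairwise case, we may assume that $X\perp N|\mathbf{ZAB}$. Contraction and decomposition now give $\mathbf X\perp N|\mathbf Z$, a contradiction. ■

The second lemma is how the number of states enters. It is the dimension argument behind Theorem 1 of Gordon and Schulman (2021).

**Lemma 3** *Let $\mathcal F_1,\dots,\mathcal F_m$ be sets of real functions on a set of size $k$, each containing the constant $1$. For $I\subseteq\{1,\dots,m\}$, let $\mathcal A_I$ be the span of the products $\prod_{i\in I}f_i$ with $f_i\in\mathcal F_i$. Then there is an $I$ with $|I|\le k-1$ such that $f\mathcal A_I\subseteq\mathcal A_I$ for all $f\in\mathcal F_i$ with $i\notin I$.*

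**Proof** Start with $I=\emptyset$, for which $\dim\mathcal A_I=1$. While some $i\notin I$ violates the conclusion, add it to $I$. Since $1\in\mathcal F_i$, each step strictly enlarges $\mathcal A_I$, whose dimension is at most $k$. ■

The third lemma adapts the genericity argument of Meek (1995). It lets us impose one independence without creating unwanted ones.

**Lemma 4** *Let $L:\mathbb R^d\to\mathbb R^c$ be analytic with $L(\omega)=0$. Call a set of $c$ coordinates adjustable if the Jacobian of $L$ with respect to them is invertible at $\omega$. Let $F_1,\dots,F_t$ be analytic functions on $\mathbb R^d$, none identically zero. Assume that for each $F_i$ there is an adjustable set of coordinates on which it does not depend. Then there are points arbitrarily close to $\omega$ where $L$ vanishes and no $F_i$ does.*

**Proof** Let $\Sigma$ be the zero set of $L$ in a small neighborhood of $\omega$ in which these Jacobians stay invertible. By the implicit function theorem, forgetting an adjustable set of coordinates maps open subsets of $\Sigma$ to open sets. If $F_i$ vanished on a non-empty open subset of $\Sigma$, it would therefore vanish on an open subset of $\mathbb R^d$, and so everywhere. Thus the zeros of each $F_i$ are closed and nowhere dense in $\Sigma$, and finitely many such sets do not cover $\Sigma$. ■

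## 4. Reading Dependencies by Counting States

An edge between $\mathbf X$ and $\mathbf Y$ is compatible with $\mathbf X\perp\mathbf Y|\mathbf Z$ only if paths through hidden nodes cancel it. The criterion below says that a bottleneck with $k$ states can cancel the edges at no more than $2k-2$ separate nodes.

**Definition 5** *Let the sample spaces be prescribed. We write $cnt(\mathbf X,\mathbf Y|\mathbf Z)$ when there are a set $\mathbf S$ of hidden nodes and nodes $Y_1,\dots,Y_m\in\mathbf Y$ with*
$$m\ge2|Val(\mathbf S)|-1$$
*such that*

*(i) $Y_1,\dots,Y_m$ lie in distinct components $\mathbf C_1,\dots,\mathbf C_m$ of the subgraph induced by them and the hidden nodes outside $\mathbf S$,*

*(ii) each $Y_i$ has a neighbor in $\mathbf X$, and no other node of $\mathbf C_i$ has one, and*

*(iii) every edge between $\mathbf X$ and some $Y_i$ is plain.*

As an illustration, let $B_m$ be the complete bipartite graph in which $X$ and $S$ are both adjacent to each of $V,Y_1,\dots,Y_m$, and let $\mathbf Y=Y_1\cdots Y_m$. One may think of $X$ and $S$ as two regulators that share the target genes $Y_i$ and communicate through $V$. Here $con(X,\mathbf Y|\emptyset)$ fails, because of the two paths $X-Y_i$ and $X-V-S-Y_i$. However, $cnt(X,\mathbf Y|\emptyset)$ holds if $S$ is binary and $m\ge3$, or if $S$ is ternary and $m\ge5$.

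We first prove that $cnt$ is sound. Weak transitivity is not needed.

**Theorem 6** *Let $p$ be a positive distribution with MUI map $G$. If $cnt(\mathbf X,\mathbf Y|\mathbf Z)$ holds for $G$ and the sample spaces of $p$, then $\mathbf X\not\perp\mathbf Y|\mathbf Z$.*

**Proof** Suppose that $\mathbf X\perp\mathbf Y|\mathbf Z$. By weak union, we may move the other nodes of $\mathbf Y$ to $\mathbf Z$ and assume that $\mathbf Y=Y_1\cdots Y_m$. Fix a state $\mathbf z$, and let $k=|Val(\mathbf S)|$.

By (i)–(iii), a complete set that meets $\mathbf C_i$ is either an edge between $\mathbf X$ and $Y_i$ or a subset of $\mathbf C_i\mathbf{SZ}$. Summing out the hidden nodes in (R3) therefore gives
$$p(\mathbf y|\mathbf x,\mathbf z)=\prod_{i=1}^m\theta_i(\mathbf x,y_i)\ \sum_{\mathbf s}\nu_{\mathbf x}(\mathbf s)\prod_{i=1}^m g_i(y_i,\mathbf s).\tag{1}$$
All the functions are positive, and $\theta_i$ is the product of the factors of the edges between $\mathbf X$ and $Y_i$. Name one state of each $Y_i$ as $0$. By absorbing factors into $\nu_{\mathbf x}$, we may assume that $\theta_i(\mathbf x,0)=g_i(0,\mathbf s)=1$. The factors of plain edges have rank at least two, so for each $i$ there is a state $y_i$ for which $\theta_i(\cdot,y_i)$ is not constant.

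Apply Lemma 3 to the sets $\mathcal F_i=\{g_i(y_i,\cdot):y_i\in Val(Y_i)\}$ to obtain an index set $I$. Apply it again to the indices outside $I$ to obtain $J$. Since $m\ge2k-1$, some index $l$ lies in neither set. Since $\mathcal A_I$ contains $1$ and is stable under $\mathcal F_j$ for $j\in J$, we have $\mathcal A_J\subseteq\mathcal A_I$.

Choose $y_l$ so that $\theta=\theta_l(\cdot,y_l)$ is not constant, and let $g=g_l(y_l,\cdot)$. Then $g\mathcal A_J\subseteq\mathcal A_J$. Set to $0$ every $Y_i$ with $i\notin I\cup J\cup\{l\}$. Arrange the values of (1) in two matrices with rows $\mathbf y_I$ and columns $\mathbf y_J$, namely $M_0$ for $Y_l=0$ and $M_1$ for $Y_l=y_l$. By the assumed independence, neither depends on $\mathbf x$.

Fix $\mathbf x$ and a real number $t$. Up to positive scalings of rows and columns, the entries of $M_1-tM_0$ are
$$\Big\langle\prod_{i\in I}g_i(y_i,\cdot),\ \big(\theta(\mathbf x)g-t\big)\prod_{j\in J}g_j(y_j,\cdot)\Big\rangle,$$
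where the inner product has the positive weights $\nu_{\mathbf x}$. The left arguments span $\mathcal A_I$, and the right arguments span a subspace of $\mathcal A_I$. Hence
$$\operatorname{rank}(M_1-tM_0)=\dim\big((\theta(\mathbf x)g-t)\mathcal A_J\big).$$

This is smaller than $\dim\mathcal A_J$ iff $t$ is an eigenvalue of multiplication by $\theta(\mathbf x)g$ on $\mathcal A_J$. Every eigenvalue is a value of $\theta(\mathbf x)g$. Conversely, every value is an eigenvalue, because $\mathcal A_J$ contains all the polynomials in $g$ and thus the indicators of its level sets.

So $\theta(\mathbf x)\max g$ is the largest $t$ for which $\operatorname{rank}(M_1-tM_0)<\dim\mathcal A_J$. This number does not depend on $\mathbf x$. Hence $\theta$ is constant, a contradiction. ■

Condition (iii) cannot be dropped. For bits with $p\propto\exp(xs\sum_iy_i)$, all the other conditions hold when $m\ge3$, and yet $X\perp\mathbf Y|\emptyset$.

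We now prove that the count in Definition 5 is exact, even under weak transitivity.

**Theorem 7** *Prescribe any sample spaces for the nodes of $B_m$, and let $k=|Val(S)|$. If $m\ge2k-1$, then $X\not\perp\mathbf Y|\emptyset$ in every positive distribution with MUI map $B_m$. If $m\le2k-2$, then $X\perp\mathbf Y|\emptyset$ in some positive WT graphoid with MUI map $B_m$.*

**Proof** The first claim follows from Theorem 6. For the second, we may assume that all the variables other than $S$ have states $0$ and $1$.

Let $\lambda_s=2^s$ for $1\le s\le k$, let $1<\rho<2$, and let $Q(z)=\prod_s(z-\lambda_s)(z-\rho\lambda_s)$. Define
$$\nu_0(s)=-\frac{\rho-1}{Q'(\lambda_s)},\qquad\nu_1(s)=\frac{\rho-1}{Q'(\rho\lambda_s)}.$$
These numbers are positive because the two sets of roots interlace. They are rational in $\rho$, and they tend to the same positive limit as $\rho\to1$. By Lagrange interpolation, the sum of $z^j/Q'(z)$ over the roots of $Q$ is zero for $0\le j\le2k-2$. For these $j$, therefore,
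$$\sum_s\nu_0(s)\lambda_s^j=\sum_s\nu_1(s)(\rho\lambda_s)^j=:\mu_j.\tag{2}$$
The cases $j=0,1$ show that $\nu_0$ and $\nu_1$ are not proportional.

Let $t>0$ and $0<\delta<1$. Let $a(x,v)$ be $1$ if $x=v$ and $\delta$ otherwise. Let $b(v,s)=\nu_v(s)-\delta\nu_{1-v}(s)$, which is positive for small $\delta$. Writing $|\mathbf y|=\sum_iy_i$, define
$$p(x,v,s,\mathbf y)\propto a(x,v)\,b(v,s)\,(t\rho^x\lambda_s)^{|\mathbf y|}.$$
This factorizes over $B_m$. Since $\sum_va(x,v)b(v,s)=(1-\delta^2)\nu_x(s)$, Equation (2) gives $p(x,\mathbf y)\propto t^{|\mathbf y|}\mu_{|\mathbf y|}$. Thus $X\perp\mathbf Y|\emptyset$.

Call $(X,Y_i|\mathbf T)$ *exceptional* if $\mathbf T\subseteq\mathbf Y$. We claim that, for suitable parameters, every pairwise statement that is neither exceptional nor a separation is a dependence. The minors of the unnormalized tables are rational in $(\rho,t,\delta)$, and the admissible parameters form a non-empty open set. So it suffices to find, for each such statement, a minor that is not identically zero. Let $\mathbf T$ be the conditioning set.

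- *The pairs $(X,V)$ and $(S,Y_i)$, and $(Y_i,Y_j)$ with $S\notin\mathbf T$.* At $\rho=1$ and $\delta=0$, the variable $X=V$ is a fair coin independent of the rest. The $Y_i$ are independent given $S$, and their means increase strictly with $S$. So these pairs are dependent.

- *Any pair with $S\in\mathbf T$.* Given $S$, the model is a star with binary center $X$ and invertible $2\times2$ edge factors. The table of any pair that is not separated is a product of invertible matrices.

- *The pair $(X,S)$ with $V\in\mathbf T$.* Some number $j\ge1$ of the $Y_i$ lie outside $\mathbf T$. Up to scalings, the table is $(1+t\rho^x\lambda_s)^j$, which has rank two.

- *The pair $(V,S)$, and $(X,S)$ with $V\notin\mathbf T$.* Set the $Y_i$ in $\mathbf T$ to $0$, and let $t=0$. Up to scalings, the tables are $b(v,s)$ and $\nu_x(s)$, which have rank two.

- *The pairs $(X,Y_i)$ and $(V,Y_i)$ with $S\notin\mathbf T$.* Set the nodes of $\mathbf Y\cap\mathbf T$ to $0$, divide by $t^{y_i}$, and let $t=0$. The weight of $(x,v,y_i)$ becomes $a(x,v)\rho^{xy_i}c_v(y_i)$, where
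$$c_0(j)=\mu_j(1-\delta\rho^{-j}),\qquad c_1(j)=\mu_j(\rho^{-j}-\delta).$$
For the pair $(X,Y_i)$ we have $V\in\mathbf T$, and the odds ratio is $\rho\ne1$. For $(V,Y_i)$ with $X\in\mathbf T$, note that $c_0(0)=c_1(0)$ but $c_0(1)\ne c_1(1)$. For $(V,Y_i)$ with $X\notin\mathbf T$, sum over $x$. The two entries with $y_i=0$ are equal, whereas those with $y_i=1$ are $\mu_1\big(1-\delta^2\pm\delta(\rho-\rho^{-1})\big)$.

This proves the claim, which implies that the MUI map is $B_m$. By Lemma 2, it remains to check weak transitivity for an exceptional statement $(X,Y_i|\mathbf T)$. If also $X\perp Y_i|\mathbf TN$, then this statement is exceptional too, since $X$ and $Y_i$ are adjacent. So $N\in\mathbf Y$, and $X\perp N|\mathbf T$. ■

**Corollary 8** *For every $k\ge2$, the graph $G=B_{2k-1}$, which has $2k+2$ nodes, satisfies $D_k(G)\ne D_{k+1}(G)$ and $D_k^{WT}(G)\ne D_{k+1}^{WT}(G)$.*

**Proof** By Theorem 7, $X\not\perp\mathbf Y|\emptyset$ is in $D_k(G)$ and is not in $D_{k+1}^{WT}(G)$. ■

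The following example shows that this dependence cannot be derived from the WT graphoid properties, nor from any other independence properties of regular Gaussians.

**Example 1** *Consider the density proportional to*
$$\exp\Big(-x^2-(v-x)^2-(s-v)^2-\sum_{i=1}^m\big(my_i^2+y_i(s-x)\big)\Big).$$
*Completing the squares in the $y_i$ shows that it is regular Gaussian, and its MUI map is $B_m$. The variable $X$ is independent of $(V-X,S-V,\mathbf Y)$. Hence $X\perp\mathbf Y|\emptyset$ for every $m$.*

## 5. Reading Dependencies with Large Sample Spaces

We now fix the number of nodes and ask how late the two sequences can decrease. The first theorem identifies the limit of $D_k(G)$ and bounds when it is reached.

**Theorem 9** *If $G$ has $n$ nodes and $k\ge2^n$, then $D_k(G)$ consists exactly of the dependencies identified by $bri$.*

**Proof** One inclusion is (R2). For the other, suppose that $bri(\mathbf X,\mathbf Y|\mathbf Z)$ fails. For each edge $e$ between $\mathbf X$ and $\mathbf Y$, choose another path $P_e$ between its ends with a hidden interior.

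Give each hidden node an $\mathbf X$-bit, a $\mathbf Y$-bit, and an $e$-bit for each $P_e$ through it. Give each node of $\mathbf{XYZ}$ a single bit, which plays all these roles. Put coupling $1$ between the $\mathbf X$-bits along each edge of $G-\mathbf Y$, between the $\mathbf Y$-bits along each edge of $G-\mathbf X$, and between the $e$-bits along $P_e$. Put on $e$ the negative coupling that cancels $P_e$.

Summing out the hidden bits leaves a function of $(\mathbf x,\mathbf z)$ times a function of $(\mathbf y,\mathbf z)$. So $\mathbf X\perp\mathbf Y|\mathbf Z$. Call a state of a node *uniform* if all its bits agree. Every edge factor has rank two already on the uniform states, so the MUI map is $G$.

It remains to reduce the number of states. Let $N$ be hidden, and regard $p(\mathbf X,\mathbf Y,\mathbf Z,N=u)$ as a vector in a space of dimension $2^{|\mathbf{XYZ}|}$. By Carathéodory's theorem for cones, the sum of these vectors over the non-uniform states $u$ is a positive combination of at most $2^{|\mathbf{XYZ}|}$ of them. Delete the other non-uniform states, and use the coefficients as an additional factor on $N$. This preserves positivity, the MUI map and the marginal of $\mathbf{XYZ}$. After treating each hidden node in turn, each has at most $2^{n-1}+2\le2^n$ states. ■

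By (R2) and Theorem 9, $bri$ also identifies exactly the dependencies shared by all the graphoids with MUI map $G$. The next theorem shows that exponentially many states are needed, and that weak transitivity does not change this.

**Theorem 10** *For every $r\ge1$, there are a graph $G$ with $2r+4$ nodes and a dependence that is in $D_k(G)$ whenever $k<2^{r/2}$ and is not in $D_k^{WT}(G)$ whenever $k\ge2^r+2$.*

**Proof** Let $\mathbf X=X_1\cdots X_r$ and $\mathbf Y=Y_1\cdots Y_r$ be complete sets, and add the edges $X_i-Y_i$. For $j=1,2$, add an edge $V_j-S_j$, join $V_j$ to all of $\mathbf X$, and join $S_j$ to all of $\mathbf Y$. The dependence is $\mathbf X\not\perp\mathbf Y|\emptyset$.

By (R3), any positive distribution with this MUI map satisfies
$$p(\mathbf x,\mathbf y)=\prod_i\theta_i(x_i,y_i)\sum_{s_1,s_2}\phi(\mathbf x,s_1,s_2)\,\psi(\mathbf y,s_1,s_2).$$
If $\mathbf X\perp\mathbf Y|\emptyset$, then the matrix with entries $\prod_i1/\theta_i(x_i,y_i)$ has rank at most $k^2$. The edges $X_i-Y_i$ are plain, so this matrix is a Kronecker product of $r$ matrices of rank at least two. Thus $k^2\ge2^r$, which proves the first claim.

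For the second, let the $X_i$ and $Y_i$ be binary. Give each $V_j$ and $S_j$ a set of $2^r$ *main* states and two *spare* states. Let
$$p\propto f(\mathbf x)\,g(\mathbf y)\,\Theta(\mathbf x,\mathbf y)\prod_{j=1,2}\Phi_j(\mathbf x,v_j)\,K_j(v_j,s_j)\,\Psi_j(\mathbf y,s_j),$$
where $\Theta=\prod_i\theta_i(x_i,y_i)$. The parameters are the entries of $f,g,\theta_i,\Phi_j,K_j$ and $\Psi_j$. With $\circ$ for the entrywise product and $\mathbb 1$ for the all-ones matrix, define
$$L=\Theta\circ(\Phi_1K_1\Psi_1^{\top})\circ(\Phi_2K_2\Psi_2^{\top})-\mathbb 1.$$
If $L=0$, then $p(\mathbf x,\mathbf y)\propto f(\mathbf x)g(\mathbf y)$.

To find a zero of $L$, let $R=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Let the main blocks of all the $\Phi_j,K_j,\Psi_j$ be $R^{\otimes r}$, and let their other entries be zero. Let $\theta_i$ be the entrywise inverse square of $R^3$, and let $f=g=1$. Then $L=0$. Since $R^{\otimes r}$ is invertible, the entries in the main columns of any one $\Phi_j$ or $\Psi_j$ form an adjustable set. By the implicit function theorem, there is a nearby zero $\omega$ of $L$ at which all the parameters are positive and these sets are still adjustable.

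Consider a pairwise statement that is not a separation and that mentions some $V_j$ or $S_j$, either in the pair or in the conditioning set. Take a minor of its table in which every such node that is mentioned takes only spare states. This minor does not depend on the main columns of the corresponding $\Phi_j$ or $\Psi_j$. It is also a non-zero polynomial. To see this, give zero weight to all the main states, so that every variable has two states left. Then choose factors whose product is the indicator that all the variables on one unblocked path are equal. The table becomes diagonal with a positive diagonal.

Now consider a pairwise statement within $\mathbf{XY}$. If the pair lies in $\mathbf X$, it is dependent on $\{L=0\}$ as soon as a certain non-zero polynomial in $f$ does not vanish. The same holds for $\mathbf Y$ and $g$.

Lemma 4 thus gives a positive distribution with $\mathbf X\perp\mathbf Y|\emptyset$ whose only pairwise independencies are the separations and the statements $X_i\perp Y_l|\mathbf T$ with $\mathbf T\subseteq\mathbf{XY}$. Its MUI map is $G$.

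We check weak transitivity for the latter statements. If $N\in\mathbf{XY}$, then $N$ is independent of $X_i$ or of $Y_l$ given $\mathbf T$. Otherwise, one of the paths $X_i-V_j-S_j-Y_l$ avoids $\mathbf TN$, and so $X_i\not\perp Y_l|\mathbf TN$. Lemma 2 completes the proof. ■

## 6. Reading Pairwise Dependencies

The dependencies in Theorems 7 and 10 involve sets that grow with $k$. In this section, we show that pairwise dependencies stop changing after a number of states that does not depend on the graph. We start by showing that this number exceeds three.

**Theorem 11** *Let $G$ be the cycle $X-S-V-Y-X$ with six leaves $\mathbf Z=Z_1\cdots Z_6$ attached to $S$. If $S$ has at most three states, then $X\not\perp Y|\mathbf Z$ in every positive distribution with MUI map $G$, although $con(X,Y|\mathbf Z)$ fails.*

**Proof** Summing out $V$ and $S$ gives
$$p(x,y,\mathbf z)=\theta(x,y)\sum_s\phi(x,s)\psi(y,s)\prod_ig_i(z_i,s).$$
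We may assume that $g_i(0,\cdot)=1$ for one state $0$ of $Z_i$. For another state, $f_i=g_i(z_i,\cdot)$ is not constant. For a function $f$ on $Val(S)$, let $M(f)$ be the matrix with entries $\theta(x,y)\sum_s\phi(x,s)\psi(y,s)f(s)$.

Suppose that $X\perp Y|\mathbf Z$. Then $M(f)$ has rank one whenever $f$ is a product over a subset of $f_1,\dots,f_6$. Let $\hat f(s,s')=f(s)f(s')$, a function on the at most six unordered pairs of possibly equal states. Each $2\times2$ minor of $M(f)$ is a linear functional of $\hat f$.

Apply Lemma 3 to the sets $\{1,\hat f_i\}$. It gives an $I$ with $|I|\le5$, so there is an $l\notin I$. The functionals vanish on $\mathcal A_I$, which contains all the powers of $\hat f_l$. Hence $M(f_l^{\,t})$ has rank one for $t=0,1,2,\dots$

Since $f_l$ is not constant and $S$ has at most three states, the largest or the smallest value $\lambda$ of $f_l$ is attained at a single state $s$. Each minor of $M(f_l^{\,t})$ is a linear combination of exponentials in $t$. The coefficient of $\lambda^{2t}$ in it is the corresponding minor of $\theta(x,y)\phi(x,s)\psi(y,s)$. Distinct exponentials are linearly independent, so all these coefficients vanish. Thus $\theta$ has rank one, a contradiction. ■

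Without weak transitivity, four states are enough. The proof uses the product construction of Geiger and Pearl (1993).

**Theorem 12** *For every $G$ and $k\ge4$, the pairwise dependencies in $D_k(G)$ are exactly those identified by $bri$. This is false for $k\le3$.*

**Proof** The last claim follows from Theorem 11, and one inclusion is (R2). Suppose that $bri(X,Y|\mathbf Z)$ fails. Give each variable two bits, taken from two independent Ising models.

The first model has coupling $1$ on the edges not incident with $Y$, and no other couplings. The second has coupling $1$ on the edges incident with $Y$, except possibly $X-Y$. If $X-Y$ is an edge, take a shortest other path $P$ from $X$ to $Y$ in $G-\mathbf Z$. Give its edges coupling $1$ in the second model too, and give $X-Y$ the negative coupling that cancels $P$.

In the first model, $Y$ is isolated. In the second, either $X$ is isolated or the edges form a canceling cycle with leaves attached to $Y$, because only the last interior node of $P$ is adjacent to $Y$. So $X\perp Y|\mathbf Z$ holds in both models and in their product. Every edge of $G$ has a non-zero coupling in one of them, so the MUI map of the product is $G$. ■

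This product need not be a WT graphoid. To obtain one, we need a cancellation that is destroyed by any further conditioning. Below, $\mathbf T=+1$ means that all the bits in $\mathbf T$ equal $+1$.

**Lemma 13** *Let $H$ be a graph over $\mathbf CAB$ with two internally disjoint paths between $A$ and $B$. Assume that every component of $H-AB$, the subgraph induced by $\mathbf C$, has a neighbor of $A$ and a neighbor of $B$. Then there is an Ising model $q$ on $H$ such that $A\perp B|\emptyset$, and such that $A$ and $B$ are dependent given $\mathbf T=+1$ for every non-empty $\mathbf T\subseteq\mathbf C$ that does not separate them.*

**Proof** Let $L_{\mathbf T}$ be the log odds ratio of $A$ and $B$ given $\mathbf T=+1$. It is analytic in the couplings and fields, and it does not depend on $h_N$ for $N\in\mathbf T$. If $\mathbf T$ does not separate $A$ from $B$, then $L_{\mathbf T}$ is not identically zero, as we see by coupling only one unblocked path. By Lemma 4, it suffices to find parameters at which $L_\emptyset=0$ and $\partial L_\emptyset/\partial h_N\ne0$ for all $N\in\mathbf C$.

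Take the two given paths, and add a path from $A$ to $B$ through each component that they miss. This gives internally disjoint paths $P_1,\dots,P_c$ with $c\ge2$. Attach the remaining nodes of $\mathbf C$ by a forest within $\mathbf C$, each tree of which contains exactly one interior node of these paths. Give coupling $1$ to the edges of the forest, and coupling $0$ to the edges in neither the forest nor the paths.

Summing out a leaf with field $h$ and coupling $\beta>0$ adds
$$f_\beta(h)=\operatorname{artanh}(\tanh\beta\,\tanh h)$$
to the field of its neighbor. This function is odd and has a positive derivative. So summing out the forest leaves the paths with modified fields, each of which has a positive derivative with respect to every field in its tree. Choose the fields so that all the modified fields equal $1$.

Consider one path, with all its couplings equal to some $\beta>0$, and an interior node $N$ with modified field $h=1$. Sum out the other interior nodes. Given $A=a$ and $B=b$, the two sides add fields $u_a$ and $v_b$ to $N$. We have $u_+>u_-$ and $u_++u_-\ge0$. Indeed, this holds next to $A$, where $u_\pm=\pm\beta$, and it is preserved by $u\mapsto f_\beta(1+u)$. The same holds for $v$.

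Up to scalings, the factor of the path is $\cosh(h+u_a+v_b)$. Its odds ratio is
$$\frac{\cosh w+\cosh(d_u+d_v)}{\cosh w+\cosh(d_u-d_v)},$$
where $w=2h+u_++u_-+v_++v_-$, $d_u=u_+-u_-$ and $d_v=v_+-v_-$. These three numbers are positive, so the derivative with respect to $h$ is not zero.

The log odds ratio of a path takes every positive value as $\beta$ ranges over $(0,\infty)$. Make it $c-1$ for $P_1$ and $1$ for the other paths. Then negate the coupling of the first edge of $P_1$, which negates its log odds ratio. This gives the required parameters. ■

We can now prove that $con$ is complete for pairwise dependencies.

**Theorem 14** *For every $G$ and $k\ge8$, the pairwise dependencies in $D_k^{WT}(G)$ are exactly those identified by $con$. This is false for $k\le3$.*

**Proof** The last claim follows from Theorem 11, and one inclusion is (R2). Suppose that $con(X,Y|\mathbf Z)$ fails. We need a positive WT graphoid with MUI map $G$, at most eight states per variable, and $X\perp Y|\mathbf Z$. If the statement is a separation, (R1) provides one. So assume that $G-\mathbf Z$ has at least two paths from $X$ to $Y$.

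First, we choose where to cancel. The nodes common to all these paths are visited by all of them in the same order. Two of the paths differ between some consecutive common nodes $A$ and $B$. No third node lies on every path from $A$ to $B$ in $G-\mathbf Z$. Hence two such paths are internally disjoint, by Menger's theorem if $A$ and $B$ are not adjacent and trivially otherwise.

Let $\mathbf C$ be the union of the components of $G-\mathbf ZAB$ that have neighbors of both $A$ and $B$. It is not empty, and all its outside neighbors lie in $\mathbf ZAB$. Neither $X$ nor $Y$ is in $\mathbf C$, since otherwise a path between them in $G-\mathbf Z$ could avoid $A$ or $B$. Let $H$ be the subgraph induced by $\mathbf CAB$, and let $q$ be given by Lemma 13.

Next, we define the distribution. Form a graph $G'$ from $G$ by deleting the edge $A-B$, if present, and replacing $\mathbf C$ with two copies $\mathbf C^A$ and $\mathbf C^B$. Each copy keeps its internal edges and its edges to $\mathbf Z$. Only $\mathbf C^A$ keeps the edges to $A$, and only $\mathbf C^B$ keeps those to $B$. A node outside $\mathbf C$ is its own copy.

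Give a bit to each node of $G'$, and let $\mathbf C^0$ be a third copy of $\mathbf C$, also made of bits. For positive weights $w_e$, define
$$p\propto q(A,B,\mathbf C^0)\prod_ew_e,$$
where the product runs over the edges of $G'$ whose two bits differ. A variable in $\mathbf C$ is the triple of its bits, and so has eight states. Then $p$ factorizes over $G$.

Call $(N_1,N_2|\mathbf T)$ *exceptional* if it mentions no node of $\mathbf C$ and $\mathbf T$ separates $N_1$ from $N_2$ in $G'$. Summing out $\mathbf C^0$ leaves a factor of rank one on $A$ and $B$, so the remaining bits factorize over $G'$. Exceptional statements are therefore independencies. The statement $(X,Y|\mathbf Z)$ is exceptional. Indeed, every path from $X$ to $Y$ in $G-\mathbf Z$ crosses $H$ from $A$ to $B$, whereas in $G'-\mathbf Z$ the two copies hang only from $A$ and from $B$, respectively.

We claim that, for generic weights, every pairwise statement $(N_1,N_2|\mathbf T)$ that is neither exceptional nor a separation is a dependence. It suffices to find a bit of $N_1$ and a bit of $N_2$ whose table in the context $\mathbf T=+1$ has a determinant that is a non-zero polynomial in the weights.

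Say that the statement *lifts* if some path in $G'$ joins a copy of $N_1$ to a copy of $N_2$ and avoids all the copies of $\mathbf T$. In that case, put weight $0$ on this path and $1$ elsewhere. The table of its end bits is diagonal with a positive diagonal, as required.

Suppose that the statement does not lift, and take a path from $N_1$ to $N_2$ in $G-\mathbf T$. A path with no subpath from $A$ to $B$ in $H$ has a copy in $G'$, because each of its maximal stretches in $\mathbf C$ can be placed in $\mathbf C^A$ or $\mathbf C^B$. So, after possibly exchanging $N_1$ and $N_2$, our path consists of a path $P_1$ from $N_1$ to $A$, a path $P_2$ from $A$ to $B$ in $H$, and a path $P_3$ from $B$ to $N_2$. Both $P_1$ and $P_3$ have copies in $G'$. Moreover,
$$\text{if }\mathbf T\cap\mathbf C=\emptyset,\text{ then }P_1\text{ and }P_3\text{ avoid }\mathbf C.\tag{3}$$
To see this, suppose that $P_1$ meets $\mathbf C$. Its first node in $\mathbf C$ is either $N_1$ or is entered from $\mathbf Z$, so it can be placed in $\mathbf C^B$. From there we reach $B$ through $\mathbf C^B$ and continue along the copy of $P_3$. The statement then lifts, a contradiction. The argument for $P_3$ is symmetric.

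By (3), a statement that does not lift and has $\mathbf T\cap\mathbf C=\emptyset$ is exceptional. So $\mathbf T\cap\mathbf C$ is not empty and, because of $P_2$, it does not separate $A$ from $B$ in $H$. Put weight $0$ on the copies of $P_1$ and $P_3$ and $1$ elsewhere. The table of the end bits is then proportional to that of $A$ and $B$ under $q$ given $\mathbf T\cap\mathbf C=+1$. It has rank two by Lemma 13. This proves the claim.

Fix generic positive weights. A statement that mentions all the nodes is not exceptional, so the MUI map of $p$ is $G$.

Finally, we check weak transitivity. By Lemma 2, it suffices to consider an exceptional statement $(N_1,N_2|\mathbf T)$ that is not a separation, together with a further node $N$. If $N\notin\mathbf C$, then $\mathbf T$ separates $N$ from $N_1$ or from $N_2$ in $G'$, which gives the required independence. Now let $N\in\mathbf C$. The statement does not lift, so we have $P_1$, $P_2$ and $P_3$ as above, and $P_1$ and $P_3$ avoid $\mathbf C$ by (3). Replace $P_2$ with one of the two internally disjoint paths of $H$ that avoids $N$. Then $(N_1,N_2|\mathbf TN)$ is not a separation. It is not exceptional either, so it is a dependence, and the premise of weak transitivity fails. ■

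## 7. Discussion

We have shown that the sample spaces, which are irrelevant for reading independencies from a MUI map, are relevant for reading dependencies. No number of states is large enough to be ignored, even under weak transitivity and even when one side of the dependence is a single variable. When both sides are single variables, eight states are enough under weak transitivity and exactly four are needed without it.

The closest work is Peña et al. (2009), whose criterion is complete with respect to a system of derivation rules. The dual criterion for covariance graphs is complete in the same sense (Peña, 2010). Neither looks at the sample spaces. Theorem 14 gives completeness with respect to actual distributions for pairwise statements, and Theorem 7 shows that this cannot be extended to all statements for any $k$. Drton et al. (2024) study the consequences of one extra independence in directed Gaussian models, where the number of states plays no role.

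That binary variables obey special rules is well known. Becker et al. (2000) show that a positive binary distribution whose MUI map is a tree is faithful to it. This separates two states from three, but not under weak transitivity. Šimeček (2026) classifies the independence models of four binary variables and gives a regular Gaussian model on five variables with no positive binary representation. Makowski (2024) studies the complexity of implication between arbitrary independence statements under bounds on the number of states. Corollary 8 separates every $k$ from $k+1$, and it does so with one graph and one statement.

The number $2k-1$ in Definition 5 comes from the identifiability of mixtures. It is the classical threshold for mixtures of $k$ binomials (Teicher, 1963), and Equation (2) is an instance of the standard obstruction below that threshold. For mixtures of product distributions, see Allman et al. (2009) and Tahmasebi et al. (2018). The latter obtain identifiability from $2k-1$ variables that each distinguish all the components. A graph cannot guarantee such a condition, and Theorem 6 avoids it by applying Lemma 3 twice. Recovering parameters from a matrix pencil goes back to latent structure analysis (Anderson, 1954). The use of Carathéodory's theorem in Theorem 9 is the usual way of bounding auxiliary alphabets in information theory.

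Three problems remain open. First, we have not determined the least number of states for which Theorem 14 holds, only that it lies between four and eight. Second, we give no upper bound on where $D_k^{WT}(G)$ stops decreasing for general statements. Third, we do not have a complete criterion for general statements with a fixed number of states. The criterion $cnt$ is not one, since it misses the dependencies in Theorems 10 and 11.
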